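# The price of pruning in Newton's method for distributed learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** With whole stochastic gradients, a known Hessian removes the condition number from least-squares learning. Chen et al. proposed a distributed Newton method designed to keep this property when workers return pruned gradients. This paper determines how much of the property any algorithm can keep. For Gaussian least squares in dimension $d$ with condition number $\kappa$, omitting half of the coordinates raises the optimal sample complexity by the factor $\min\{\kappa,d\}$, even when the server has the exact Hessian. More precisely, $\Theta\big(d\min\{\kappa,d\}(\log(R^2/\varepsilon)+\sigma^2/\varepsilon)\big)$ samples are necessary and sufficient to reduce the squared error from $R^2$ to $\varepsilon$ at noise level $\sigma\ge0$. We also determine the noise term for every Hessian and every family of masks. Pruning is free for all Hessians exactly when $O(\sqrt d)$ coordinates are omitted. The lower bounds combine Hardy's inequality with a Fisher information argument. The matching algorithm uses the size of a pruned gradient as a measurement of the loss.

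## 1 Introduction

Large models are commonly trained by a server and many workers, each of which turns its own samples into stochastic gradients. A worker with little memory or bandwidth often handles only a sub-model. It applies a mask and returns the gradient coordinates that the mask keeps. We call such a reply a *fragment*.

First-order servers slow down on ill-conditioned problems. A second-order server can avoid this by multiplying each gradient by the inverse Hessian. For least squares this works in the presence of noise too, because the covariance of the gradient noise is comparable to the Hessian. One change of variables then normalizes both the curvature and the noise.

Chen et al. [1] combine pruning and preconditioning in Distributed Adaptive Newton Learning (`DANL`). Their server computes one Hessian and applies its inverse to aggregated fragments. Their Theorem 1 states the rate $2^{-t}$, with no dependence on the condition number. Its side conditions require the noise, the pruning error and the staleness to be small relative to the strong convexity constant. We ask how far the conclusion extends: *given the exact Hessian, can any algorithm learn from fragments about as fast as Newton's method learns from whole gradients?* An answer has to deal with three difficulties.

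(1). *Adaptive masks:* Masks may be tailored to the Hessian and to past replies, so one Hessian must be hard for all masks at once.

(2). *Vanishing noise:* With noiseless labels, replies become more informative as the model improves. A uniform bound on the information per sample cannot capture a linear rate.

(3). *Nonlinear use of fragments:* The size of a fragment reveals the loss, which depends on the omitted coordinates too. Bounds for methods that aggregate fragments linearly do not extend to all algorithms.

**Our Contributions.** Suppose that each mask omits $m$ of the $d$ coordinates, and put

$$\Psi=m^2\min\Big\{1,\frac{\kappa}{d-m}\Big\},\qquad \mathcal L=\log\frac{R^2}{\varepsilon}+\frac{\sigma^2}{\varepsilon}.\tag{1}$$

With whole gradients, $O(d\mathcal L)$ samples suffice. We give an algorithm that uses $O((d+\Psi)\mathcal L)$ fragments, and a Hessian on which no algorithm does better (Theorem 2). The noise term is matched for all $m$ and $\kappa$. The logarithmic term is matched whenever $\Psi\ge d/2$, which includes every case where the upper bound exceeds the order $d\mathcal L$.

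For each individual Hessian and i.i.d. mask policy, we determine the noise term up to an absolute constant. For this term, adaptive masks gain at most a constant factor over the best i.i.d. policy (Theorem 1).

Our algorithm evaluates gradients at unpruned models. If the omitted parameters are set to zero first, as in `DANL`, the complexity is unbounded in $\kappa$ even for $m=1$ (Proposition 1). The lower bounds on the noise term also hold for logistic regression, the loss used in the experiments of [1] (Proposition 2).

## 2 Related Work

*First-order methods.* Bach and Moulines prove the rate $\sigma^2d/n$ for averaged SGD on least squares [2]. The closest work to ours is by Philippenko and Dieuleveut [3]. They show that compression changes this term to $\operatorname{tr}(\mathfrak CH^{-1})/n$, where $\mathfrak C$ is the covariance of the compressed noise and $H$ is the Hessian. The observation that sparsification can be much more harmful on ill-conditioned problems is theirs. When a random half of the coordinates is kept, their term has worst-case order $\kappa d\sigma^2/n$. Their analysis concerns one algorithm. We show that this order is optimal among all algorithms for $\kappa\le d$, and we improve it to the optimal $d^2\sigma^2/n$ for $\kappa>d$.

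Acharya et al. prove lower bounds for adaptive algorithms that see one gradient coordinate per query [4]. Their noise is worst-case in the Euclidean norm, and the resulting penalty is the inverse of the fraction of coordinates kept. In our setting, keeping half of the coordinates can cost a factor of order $d$. Shulgin and Richtárik analyze the bias of training on zeroed sub-models [5]. Chadha et al. prove lower bounds for noiseless regression from whole samples [6].

*Second-order methods.* Safaryan et al. obtain local rates free of the condition number from compressed Hessians and exact gradients [7]. The expected projector used in Section 4 also governs the sketch-and-project methods of Gower and Richtárik [8].

*Statistical limits.* Hazan and Koren [9] and Risebrow and Berrett [10] study regression from a label and a subset of the features. Their learner does not see a residual computed with the whole model. Shamir proves the rate $d^2/n$ for derivative-free quadratic optimization [11], and our algorithm borrows his use of large perturbations on a quadratic. Our lower bounds follow the van Trees method [12], which Barnes et al. apply under communication constraints [13]. One step uses the equivalence argument of optimal design [14].

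To our knowledge, the optimal dependence on the condition number for learning from fragments was not known, for either the noise term or the linear rate.

## 3 Model

### 3.1 Distributed learning with a known Hessian

All $N$ workers draw independent samples $\zeta=(a,b)$ from one distribution:

$$a\sim\mathcal N(0,H),\qquad b=a^\top\omega^*+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2).$$

Here $H\succ0$, $\sigma\ge0$, and $\xi$ is independent of $a$. The loss is $F(\omega;\zeta)=\frac12(a^\top\omega-b)^2$. The population risk has Hessian $H$, and the excess risk is $\frac12\|\omega-\omega^*\|_H^2$, where $\|w\|_H^2=w^\top Hw$. Throughout, $\kappa$ denotes the condition number of $H$.

In place of the initialization phase of [1], the server is given $H$, $\sigma$, a model $\omega^0$ and a radius $R$. We call $\omega^*$ *admissible* if $\|\omega^0-\omega^*\|_H\le R$.

### 3.2 Learning via pruning

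A mask is a nonempty set $S\subseteq[d]$ of kept coordinates, with indicator vector $\tau_S$. Query $t$ consists of a model $\omega^t$ and a mask $S_t$. Its reply is the fragment

$$g^t=\nabla F(\omega^t;\zeta^t)\odot\tau_{S_t},$$

computed on a fresh sample. The pair $(\omega^t,S_t)$ may be any measurable function of the earlier replies and of a random seed. As in [1], the mask does not depend on the current sample. After $n$ queries the algorithm outputs $\hat\omega$.

This covers parallel methods, for which $n$ is $N$ times the number of rounds. It also covers any partition into regions and any reuse of stale fragments. Two special cases will matter:

- Under an *i.i.d. policy* $\mathcal M$, masks are drawn independently from a known law $\mathcal M$.
- Under *zeroing*, $\omega^t$ is supported on $S_t$. The learning phase of `DANL` is of this kind.

### 3.3 Other notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $c,C,C_0,C_1$ denote positive absolute constants. The whitened variables are

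$$z=H^{-1/2}a\sim\mathcal N(0,I),\qquad x=H^{1/2}\omega,\qquad\theta=H^{1/2}\omega^*.$$

Let $E_S$ be the $d\times|S|$ matrix of coordinate vectors indexed by $S$. The orthogonal projector onto the range of $H^{1/2}E_S$ is

$$P_S=H^{1/2}E_S(H_{SS})^{-1}E_S^\top H^{1/2}.$$

The vectors $a_S$ and $P_Sz$ determine each other.

## 4 Algorithm

The algorithm works with any i.i.d. policy $\mathcal M$ and has two phases.

**Phase I: Splitting the directions.** The server diagonalizes

$$\bar P=\mathbb E_{S\sim\mathcal M}P_S=\sum_j\lambda_ju_ju_j^\top,\qquad 0\le\lambda_j\le1.$$

The eigenvalue $\lambda_j$ measures how visible the direction $u_j$ is in a fragment.

**Definition 1 (Effective dimension).** The number $\Phi=\Phi(H,\mathcal M)$ is the positive solution of

$$\Phi=\sum_{j=1}^d w_j,\qquad w_j=\min\{\lambda_j^{-1},\sqrt\Phi\},$$

with $0^{-1}=\infty$.

The solution exists and is unique, because $\Phi^{-1}\sum_jw_j$ decreases strictly and continuously from $\infty$ to $0$. It satisfies $d\le\Phi\le d^2$. The set of *weak directions* is $K=\{j:\lambda_j^{-1}>\sqrt\Phi\}$, and

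$$|K|^2\le\Phi,\qquad\sum_{j\notin K}\lambda_j^{-1}\le\Phi.\tag{2}$$

The server also computes $Q=I+2\,\mathbb E[P_S/|S|]$, which satisfies $I\preceq Q\preceq3I$.

**Phase II: Learning from fragments and their sizes.** A *probe at $x$* queries the model $H^{-1/2}x$. From the mask $S$ and the reply $g$, the server computes

$$y=H^{1/2}E_S(H_{SS})^{-1}g_S,\qquad \ell=\|y\|^2/|S|.$$

The vector $y$ estimates the Newton direction outside $K$. Differences of $\ell$ estimate it inside $K$.

**Algorithm 1.** Set $x=H^{1/2}\omega^0$, $\Delta=R^2$ and $V=1+C_0\Phi/N$, with $C_0$ from Lemma 4. While $\Delta>\varepsilon/4$:

1. Set $\eta=V^{-1}\min\{1,\Delta/(4\sigma^2)\}$.
2. Repeat the following $\lceil2/\eta\rceil$ times.
   - With each worker in parallel, make five probes at $x$, obtaining $(y_i,\ell_i)_{i\le5}$. Set $\rho^2=\ell_1+\dots+\ell_5$.
   - Independently for each worker, draw $j$ uniformly from $K$ and probe at $x\pm\rho Q^{-1}u_j$, obtaining $\ell^\pm$.
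   - For each worker, form the following estimate, dropping the second term if $K=\emptyset$ or $\rho=0$:
   $$\hat h=\sum_{l\notin K}\frac{u_l^\top y_1}{\lambda_l}u_l+|K|\,\frac{\ell^+-\ell^-}{4\rho}\,u_j.$$
   - Subtract from $x$ the average of the $N$ estimates, multiplied by $\eta$.
3. Halve $\Delta$.

Output $\hat\omega=H^{-1/2}x$.

## 5 Convergence results

We first fix the success criterion and the range of parameters.

**Definition 2 (Accuracy).** An algorithm is *$\varepsilon$-accurate* if $\mathbb P(\|\hat\omega-\omega^*\|_H^2\le\varepsilon)\ge3/4$ for every admissible $\omega^*$.

**Assumption 1.** We have $0<\varepsilon\le R^2/160$ and $d\ge d_0$, where $d_0\ge32$ is a sufficiently large absolute constant.

This assumption is in force from now on. Lemmas 1–3 prepare the lower bounds, and Lemmas 4–5 prepare the upper bounds. All proofs are in Appendix A.

**Lemma 1.** *Let $W\succeq0$, and let $p$ be a compactly supported $C^1$ probability density on a translate of the range of $W$. Put $J(p)=\int\|W\nabla p\|^2/p$. If an orthogonal projector $\Gamma$ satisfies $\operatorname{tr}(W\Gamma)-2\|W\|\ge D>0$, then for every $x\in\mathbb R^d$,*

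$$\int\frac{p(\theta)}{\|\Gamma(\theta-x)\|^2}\,d\theta\le\frac{J(p)}{D^2}.$$

Lemma 1 is a weighted form of the classical Hardy inequality. A reply can be very informative only if the query is close to $\theta$ in the unobserved directions. The lemma says that the server can make such a query only if it already has much information about $\theta$. Information therefore grows at most geometrically.

**Lemma 2.** *Let $W\succeq0$ satisfy $\operatorname{tr}W\ge4\|W\|>0$, and consider an $\varepsilon$-accurate algorithm with $n$ queries.*

*(a) If $\mathbb E\operatorname{tr}(W^2P_{S_t})+3\|W\|^2\le B$ for every $t$ and every admissible $\omega^*$, then*

$$n\ge\frac{(\operatorname{tr}W)^2}{16B}\cdot\frac{\sigma^2}{\varepsilon}.$$

*(b) Suppose that every mask the algorithm can use satisfies*

$$\operatorname{tr}(W^2P_S)+3\|W\|^2\le B,\qquad \operatorname{tr}(W(I-P_S))-3\|W\|\ge D>0.$$

*Then, for every $\sigma\ge0$,*

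$$n\ge\frac{D^2}{8B}\log\frac{R^2}{\varepsilon}.$$

Lemma 2 reduces the lower bounds to finding a large subspace that every mask sees poorly. The next lemma supplies one.

**Lemma 3.** *Let $16\le m<d$, $m^2\ge d/2$ and $k=\lfloor m/4\rfloor$. There is $U\in\mathbb R^{d\times k}$ with orthonormal columns such that, for every $\kappa\ge1$, the Hessian $H=I-(1-\kappa^{-1})UU^\top$ satisfies*

$$\operatorname{tr}(U^\top P_SU)\le C_1\Big(1+\frac{d-m}{\kappa}\Big)\qquad\text{whenever }|S|\le d-m.$$

The bound holds for exponentially many masks at once and loses no logarithmic factor.

**Lemma 4.** *Let $h=x-\theta$. Given $x$, each estimate in Algorithm 1 satisfies $\mathbb E\hat h=h$ and $\mathbb E\|\hat h\|^2\le C_0\Phi(\sigma^2+\|h\|^2)$.*

Thus $\hat h$ behaves like a whole stochastic Newton direction in dimension $\Phi$.

**Lemma 5.** *If $H$ has condition number at most $\kappa$, and $\mathcal M$ keeps each coordinate with probability at least $1-m/d>0$, then $\Phi(H,\mathcal M)\le2d+\Psi$.*

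We can now state the main results, with $\Psi$ and $\mathcal L$ as in (1).

**Theorem 1 (Every Hessian).** *Fix $H\succ0$.*

*(i) Under any i.i.d. policy, Algorithm 1 is $\varepsilon$-accurate and uses at most $C(1+\Phi/N)\mathcal L$ rounds. For $N\le\Phi$, this is $O(\Phi\mathcal L)$ fragments.*

*(ii) Under the same policy, every $\varepsilon$-accurate algorithm needs $n\ge\Phi\sigma^2/(64\varepsilon)$.*

*(iii) If masks are chosen adaptively from a family $\mathcal F$, every $\varepsilon$-accurate algorithm needs*

$$n\ge\frac{\sigma^2}{96\,\varepsilon}\,\inf_{\mathcal M\text{ on }\mathcal F}\Phi(H,\mathcal M).$$

**Theorem 2 (The price of pruning).** *Let $1\le m<d$ and $\kappa\ge1$.*

*(i) There is a Hessian with condition number $\kappa$ on which every $\varepsilon$-accurate algorithm whose masks each omit at least $m$ coordinates needs*

$$n\ge c\,(d+\Psi)\,\sigma^2/\varepsilon.$$

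*If $\Psi\ge d/2$, it needs $n\ge c\,(d+\Psi)\mathcal L$.*

*(ii) For every Hessian with condition number at most $\kappa$, and uniformly random masks omitting exactly $m$ coordinates, $C(d+\Psi)\mathcal L$ fragments suffice. The same holds for every policy covered by Lemma 5.*

For $m=d/2$ we have $\Psi\ge d/2$, so the optimal complexity is $\Theta(d\min\{\kappa,d\}\mathcal L)$ at every noise level. The cost stops growing at $\kappa\approx d$ because fragments carry information about the loss of the whole model. Zeroing removes this information.

**Proposition 1 (Zeroing).** *Let $\omega^0=0$, $u=d^{-1/2}(1,\dots,1)^\top$ and $H=I-(1-\kappa^{-1})uu^\top$. Every $\varepsilon$-accurate zeroing algorithm whose masks each omit at least $m\ge1$ coordinates needs*

$$n\ge\frac{\kappa m}{16(d-m)}\Big(4+\frac{\sigma^2}{\varepsilon}\Big).$$

**Proposition 2 (Logistic regression).** *Let $\omega^0=0$ and $R=1$. Replace the labels by $b\in\{0,1\}$ with $\mathbb P(b=1\mid a)=1/(1+e^{-a^\top\omega^*})$, and let $F$ be the logistic loss, whose population Hessian at $\omega^0$ is $H/4$. Then Theorem 1(ii), Theorem 1(iii) and the first bound of Theorem 2(i) hold with $\sigma^2$ replaced by $2$.*

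**Scope.** We do not prove a matching logarithmic term when $\Psi<d/2$, or for each individual Hessian. The upper bounds use Gaussian features and the exact Hessian. Our instances need not satisfy the side conditions of [1, Theorem 1], so the results limit extensions of that theorem and are not a formal counterexample to it. Finally, `DANL` collects one whole gradient and one sample Hessian per worker at the start. Granting these changes the $\sigma^2/\varepsilon$ lower bounds of Theorems 1 and 2 by at most a factor of two once $\varepsilon\le\sigma^2/(32N)$; see the remark after the proof of Lemma 2.

## 6 Impact of key factors

*Impact of the number of pruned coordinates.* By Theorem 2, pruning multiplies the worst-case noise term by a factor of order $1+\Psi/d$:

| Coordinates omitted | $\kappa\le d$ | $\kappa\ge d$ |
|---|---|---|
| $m\le\sqrt d$ | $1$ | $1$ |
| $\sqrt d\le m\le d/2$ | $1+\kappa m^2/d^2$ | $m^2/d$ |
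| $m=d/2$ | $\kappa$ | $d$ |
| $m=d-1$ | $d$ | $d$ |

The unpruned rate is therefore attainable for all Hessians if and only if $m=O(\sqrt d)$.

*Impact of the number of workers.* Take $\sigma=0$ and $m=d/2$. Reaching accuracy $\varepsilon$ in $O(\log(R^2/\varepsilon))$ rounds, as a rate $2^{-t}$ would, requires $\Omega(d\min\{\kappa,d\})$ workers in the worst case. That many suffice by Theorem 1(i). Without pruning, $O(d)$ workers suffice.

*Impact of coverage.* A single fixed mask gives $\Phi=d-m+m\sqrt\Phi$, so $\Phi=\Theta(d+m^2)$. Hence $\sqrt d$ parameters can be learned at the unpruned rate although no worker ever returns their gradient. In the other direction, the lower bound for $m=d/2$ applies even when half of the workers cover each coordinate in every round.

## A Appendix

We use three standard facts.

- **(F1)** For a standard Gaussian $p\times k$ matrix with $k\le p$, the expected smallest and largest singular values lie in $[\sqrt p-\sqrt k,\sqrt p+\sqrt k]$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [15].
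- **(F2)** The Chernoff bound gives $\mathbb P(\chi_p^2\le up)\le(eu)^{p/2}$ for $u>0$.
- **(F3)** For $\delta\le1$, a subset of the unit ball of a $p$-dimensional normed space contains a $\delta$-net of size at most $(3/\delta)^p$.

**Proof of Lemma 1.** Fix $\delta>0$, and put $y=\Gamma(\theta-x)$ and $v=\delta+\|y\|^2$. The vector field $X=Wy/v$ takes values in the range of $W$, and

$$\operatorname{div}X=\frac{\operatorname{tr}(W\Gamma)}{v}-\frac{2y^\top Wy}{v^2}\ge\frac Dv.$$

Integration by parts, the Cauchy–Schwarz inequality and $\|y\|^2\le v$ give

$$D\int\frac pv\le-\int\Big\langle W\nabla p,\frac yv\Big\rangle\le J(p)^{1/2}\Big(\int\frac pv\Big)^{1/2}.$$

Thus $\int p/v\le J(p)/D^2$. Let $\delta\downarrow0$. ∎

**Proof of Lemma 2.** Assume first that $\sigma>0$.

***1: The prior.*** Let $\alpha_j$ be the positive eigenvalues of $W$, and put $r_j^2=R^2\alpha_j/\operatorname{tr}W$. Draw $\theta-H^{1/2}\omega^0$ from the range of $W$, with independent eigen-coordinates of densities $r_j^{-1}\cos^2(\pi t/(2r_j))$ on $[-r_j,r_j]$. Since $\sum_jr_j^2=R^2$, every draw is admissible. The density $p_0$ is $C^1$, and its $j$-th factor has Fisher information $\pi^2/r_j^2$. Therefore

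$$J_0:=J(p_0)=\frac{\pi^2(\operatorname{tr}W)^2}{R^2}\le\frac{(\operatorname{tr}W)^2}{16\varepsilon}.\tag{3}$$

***2: The information in one reply.*** Let $\Sigma_t$ be the orthogonal projector onto the span of $H^{1/2}\omega^t$ and the range of $P_{S_t}$. Put $\Gamma_t=I-\Sigma_t$. The difference $\Sigma_t-P_{S_t}$ is a projector of rank at most one.

Let the transcript consist of the seed and the pairs $(\Sigma_tz_t,b_t)$. Such a pair determines $(a_t)_{S_t}$, $a_t^\top\omega^t$ and $b_t$, and hence the reply. Given the past and $\theta$, the vector $\Sigma_tz_t$ has law $\mathcal N(0,\Sigma_t)$, which does not involve $\theta$. Given this vector as well,

$$b_t\sim\mathcal N(\theta^\top\Sigma_tz_t,\;v_t),\qquad v_t=\sigma^2+\|\Gamma_t\theta\|^2.\tag{4}$$

Put $\beta=(b_t-\theta^\top\Sigma_tz_t)/\sqrt{v_t}$, which is conditionally standard normal. The gradient in $\theta$ of the log-likelihood in (4) is

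$$\mathsf s_t=\frac{\beta}{\sqrt{v_t}}\,\Sigma_tz_t+\frac{\beta^2-1}{v_t}\,\Gamma_t\theta.$$

Given the past and $\theta$, it has mean zero, and

$$\mathbb E\big[\|W\mathsf s_t\|^2\mid\text{past},\theta\big]=\frac{\operatorname{tr}(W^2\Sigma_t)}{v_t}+\frac{2\|W\Gamma_t\theta\|^2}{v_t^2}\le\frac{\operatorname{tr}(W^2P_{S_t})+3\|W\|^2}{v_t}.$$

Let $p_t$ be the posterior density after $t$ queries. It is $p_0$ times a smooth positive function, so Lemma 1 applies to it. Define $J_t=\mathbb EJ(p_t)=\mathbb E\|W\nabla\log p_t(\theta)\|^2$. We have $W\nabla\log p_t=W\nabla\log p_{t-1}+W\mathsf s_t$, and the cross term has mean zero. Hence

$$J_t\le J_{t-1}+\mathbb E\,\frac{\operatorname{tr}(W^2P_{S_t})+3\|W\|^2}{v_t}.\tag{5}$$

***3: The information needed.*** We use only that the algorithm succeeds with probability at least $1/2$ under the prior. Apply Lemma 1 to $p_n$ with $\Gamma=I$, $x=H^{1/2}\hat\omega$ and $D=\frac12\operatorname{tr}W$. By Markov's inequality,

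$$\frac12\le\varepsilon\,\mathbb E\|\theta-x\|^{-2}\le\frac{4\varepsilon J_n}{(\operatorname{tr}W)^2},\qquad\text{so}\qquad J_n\ge\frac{(\operatorname{tr}W)^2}{8\varepsilon}.\tag{6}$$

***4: Conclusion for $\sigma>0$.*** For (a), use $v_t\ge\sigma^2$ in (5) to get $J_n\le J_0+nB/\sigma^2$. Then apply (3) and (6).

For (b), note that $\Gamma_t$ is determined by the past and that $\operatorname{tr}(W\Gamma_t)-2\|W\|\ge D$. Lemma 1, applied to $p_{t-1}$ with $x=0$, gives $\mathbb E[1/v_t]\le J_{t-1}/D^2$. So (5) becomes

$$J_t\le(1+B/D^2)\,J_{t-1}.$$

By (3), (6) and $R^2/\varepsilon\ge160$,

$$e^{nB/D^2}\ge\frac{J_n}{J_0}\ge\frac{R^2}{80\varepsilon}\ge\Big(\frac{R^2}{\varepsilon}\Big)^{1/8}.$$

***5: The case $\sigma=0$.*** Only (b) needs proof. Since $\operatorname{tr}(W\Gamma_t)>0$, the set $\{\theta:\Gamma_t\theta=0\}$ is null in the support of the prior, for every past. By induction on $t$, the posterior has a density and $v_t>0$ almost surely. The joint law of $\theta$ and the transcript therefore still has density $p_0$ times the product of the likelihoods (4), with respect to a measure that does not depend on $\sigma$.

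Run the same algorithm on data with noise level $\sigma'\downarrow0$. The joint densities converge almost everywhere, and hence in $L^1$ by Scheffé's lemma. For small $\sigma'>0$, the success probability under the prior is thus at least $1/2$. Steps 1–4 give (b), whose bound does not involve $\sigma'$. ∎

*Remark.* A whole sample has $\Sigma_t=I$ and adds $\operatorname{tr}(W^2)/\sigma^2\le(\operatorname{tr}W)^2/\sigma^2$ to $J_t$. If $\varepsilon\le\sigma^2/(32N)$, then $N$ whole samples add at most $(\operatorname{tr}W)^2/(32\varepsilon)$. Part (a) then holds with $32$ in place of $16$.

**Proof of Lemma 3.** Put $s=d-m$ and $q=d/m$, so that $q\le2m$. Since $P_S$ increases with $S$, it suffices to treat $|S|=s$. Let $T$ be the complement of $S$. There are at most $(eq)^m$ such sets. Subscripts $S$ and $T$ on $U$ and $G$ select rows.

***1: An identity.*** Let $U$ have orthonormal columns, and let $\beta_1\le\dots\le\beta_k$ be the eigenvalues of $U_T^\top U_T=I-U_S^\top U_S$. We have $H^{1/2}U=\kappa^{-1/2}U$ and $H_{SS}=I-(1-\kappa^{-1})U_SU_S^\top$. Hence

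$$\operatorname{tr}(U^\top P_SU)=\frac1\kappa\operatorname{tr}\big(U_S^\top(H_{SS})^{-1}U_S\big)=\sum_{j=1}^k\frac{1-\beta_j}{1+(\kappa-1)\beta_j}.\tag{7}$$

Each term is at most $\min\{1,1/(\kappa\beta_j)\}$. At most $\operatorname{rank}U_S\le\min\{s,m\}$ terms are nonzero.

***2: A random construction.*** Let $G$ be a standard Gaussian $d\times k$ matrix, and let $\gamma_1(T)\le\dots\le\gamma_k(T)$ be the eigenvalues of $G_T^\top G_T$. Put $j_0=\lceil64\log(eq)\rceil$ and $\nu=q^{-1/3}/20$. We claim that with positive probability, for all $T$,

$$\|G\|\le3\sqrt d,\qquad\gamma_{j_0}(T)\ge m/16,\qquad\gamma_8(T)\ge\nu^2m.\tag{8}$$

A condition whose index exceeds $k$ is omitted. By (F1), the first condition fails with probability at most $e^{-d/2}$.

For the second, let $\mathcal O_j$ be the set of $k\times j$ matrices with orthonormal columns. The function

$$Y=\Big(\sum_{j\le j_0}\gamma_j(T)\Big)^{1/2}=\min_{O\in\mathcal O_{j_0}}\|G_TO\|_F$$

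is $1$-Lipschitz in $G_T$. By (F1), $\mathbb EY\ge\sqrt{j_0}(\sqrt m-\sqrt k)\ge\frac12\sqrt{j_0m}$. If $\gamma_{j_0}(T)<m/16$, then $Y<\frac14\sqrt{j_0m}$. This has probability at most $e^{-j_0m/32}\le(eq)^{-2m}$. The union over $T$ has probability at most $e^{-m}$.

For the third, take a net of $\mathcal O_8$ of mesh $\nu/(3\sqrt q)$ in the spectral norm. By (F3) and $8k\le2m$, it can be chosen with at most $(9\sqrt q/\nu)^{2m}$ points. If $\|G\|\le3\sqrt d$ and $\gamma_8(T)<\nu^2m$, then some net point $O$ has $\|G_TO\|\le2\nu\sqrt m$. It follows that $\|G_TO\|_F^2\le4\nu^2\cdot8m$. For fixed $T$ and $O$, this squared norm has law $\chi^2_{8m}$. By (F2), the union over $T$ and $O$ has probability at most

$$\big[eq\cdot81q\nu^{-2}\cdot(4e\nu^2)^4\big]^m=\big[20736\,e^5/20^6\big]^m\le20^{-m}.$$

The three failure probabilities sum to less than one, which proves the claim.

***3: Bounding the sum.*** Fix $G$ of full rank satisfying (8), and let $U=G(G^\top G)^{-1/2}$. Then $\beta_j\ge\gamma_j(T)/(9d)$. The terms of (7) with $j\ge j_0$ sum to at most

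$$\min\{s,m\}\,\frac{144d}{\kappa m}\le\frac{288s}{\kappa}.$$

If $m\ge d/2$, then $j_0\le109$, so the remaining terms sum to at most $108$. If $m<d/2$, then $d\le2s$, and they sum to at most

$$7+\frac{18s}{\kappa}\cdot\frac{j_0}{\nu^2m}\le7+\frac{18s}{\kappa}\cdot800\,j_0\,q^{-1/3}.$$

Here we used $m\ge q/2$. The quantity $j_0q^{-1/3}$ is bounded over $q\ge1$. ∎

**Proof of Lemma 4.** Put $v=\sigma^2+\|h\|^2$. If $v=0$, then $\hat h=0=h$ almost surely. Assume $v>0$.

***1: One probe.*** A probe at $x$ gives $y=rP_Sz$, where $r=z^\top h-\xi\sim\mathcal N(0,v)$. The Gaussian moment formulas give

$$\mathbb E[y\mid S]=P_Sh,\qquad\mathbb E[yy^\top\mid S]=vP_S+2P_Shh^\top P_S\preceq3vP_S.$$

Consequently,

$$\mathbb E\ell=\sigma^2+h^\top Qh\le3v.\tag{9}$$

Given $S$, the ratio $\ell/v$ is a product of two possibly dependent variables, with laws $\chi^2_{|S|}/|S|$ and $\chi_1^2$. Each has fourth moment at most $105$. If the product is at most $t$, then one factor is at most $\sqrt t$. The Cauchy–Schwarz inequality and (F2) therefore give

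$$\mathbb E\ell^2\le105v^2,\qquad\mathbb P(\ell\le tv)\le4t^{1/4}.\tag{10}$$

The five probes are independent, so $\mathbb P(\rho^2\le tv)\le4^5t^{5/4}$. Integrating this tail gives $\mathbb E\rho^{-2}\le C/v$. Also, $\mathbb E\rho^2\le15v$ by (9).

***2: Directions outside $K$.*** The first term of $\hat h$ has mean $\sum_{l\notin K}u_lu_l^\top h$. Its second moment is at most $3v\sum_{l\notin K}\lambda_l^{-1}\le3v\Phi$, by (2).

***3: Directions in $K$.*** Condition on $\rho$ and $j$. Applying the identity in (9) at the points $x\pm\rho Q^{-1}u_j$ gives

$$\mathbb E[\ell^+-\ell^-\mid\rho,j]=4\rho\,u_j^\top h.$$

The second term of $\hat h$ thus has mean $\sum_{j\in K}u_ju_j^\top h$. At either perturbed point, $v$ is replaced by a number at most $2v+2\rho^2$. Since $\ell^\pm\ge0$, (10) gives

$$\mathbb E[(\ell^+-\ell^-)^2\mid\rho,j]\le210(2v+2\rho^2)^2\le1680(v^2+\rho^4).$$

The second moment of this term is therefore at most $105|K|^2\,\mathbb E[v^2\rho^{-2}+\rho^2]\le C\Phi v$. The two terms of $\hat h$ are orthogonal, which completes the proof. ∎

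**Proof of Lemma 5.** Put $s=d-m$ and $A=1+\kappa m/s$. Given $\omega\in\mathbb R^d$, define $\tilde\omega_j=\omega_j\mathbf 1\{j\in S\}/\mathbb P(j\in S)$. Then $\mathbb E\tilde\omega=\omega$ and $\mathbb E\|\tilde\omega-\omega\|^2\le(m/s)\|\omega\|^2$. Hence $\mathbb E\|\tilde\omega\|_H^2\le A\|\omega\|_H^2$. Since $H^{1/2}\tilde\omega$ lies in the range of $P_S$,

$$\|P_SH^{1/2}\omega\|^2\ge2A^{-1}\tilde\omega^\top H\omega-A^{-2}\|\tilde\omega\|_H^2.$$

Taking expectations gives $\bar P\succeq A^{-1}I$.

Next, $w_j=w_j\lambda_j+w_j(1-\lambda_j)\le1+\min\{\sqrt\Phi,A\}(1-\lambda_j)$. Also, $\sum_j(1-\lambda_j)=d-\mathbb E|S|\le m$. Summing over $j$,

$$\Phi\le d+m\min\{\sqrt\Phi,A\}.$$

The first entry of the minimum gives $\Phi\le2d+m^2$, because $m\sqrt\Phi\le(\Phi+m^2)/2$. The second gives $\Phi\le2d+\kappa m^2/s$. ∎

**Proof of Theorem 1.** (i) By Lemma 4, the average of $N$ independent estimates has mean $h$ and second moment at most $V(\sigma^2+\|h\|^2)$. The error $h^+$ after one update therefore satisfies

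$$\mathbb E[\|h^+\|^2\mid h]\le(1-2\eta+\eta^2V)\|h\|^2+\eta^2V\sigma^2\le(1-\eta)\|h\|^2+\eta\Delta/4.$$

If $\mathbb E\|h\|^2\le\Delta$ before step 2, then $\mathbb E\|h\|^2\le(e^{-2}+\frac14)\Delta\le\Delta/2$ after it. At termination $\mathbb E\|h\|^2\le\varepsilon/4$, and Markov's inequality gives accuracy.

Each update takes at most seven rounds, and step 2 makes at most $3V(1+4\sigma^2/\Delta)$ updates. Summing over the values $\Delta=2^{-i}R^2>\varepsilon/4$ gives $O(V\mathcal L)$ rounds.

(ii) Let $W_{\mathcal M}=\sum_jw_ju_ju_j^\top$. By Definition 1,

$$\operatorname{tr}W_{\mathcal M}=\Phi,\qquad\|W_{\mathcal M}\|^2\le\Phi,\qquad\operatorname{tr}(W_{\mathcal M}^2\bar P)\le\Phi.\tag{11}$$

Since $\Phi\ge16$, Lemma 2(a) applies with $B=4\Phi$.

(iii) Consider the matrices $X=\mathbb E_{S\sim\mathcal M}P_S+Z$, where $\mathcal M$ is a law on $\mathcal F$, $Z\succeq0$ and $\operatorname{tr}Z\le1$. They form a compact convex set that contains a positive definite matrix. Let $X_*\succ0$ minimize $\operatorname{tr}X^{-1}$ over this set, let $\mathcal M_*$ be an associated law, and put $W=X_*^{-1}$.

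First-order optimality gives $\operatorname{tr}(W^2X)\le\operatorname{tr}W$ for every $X$ in the set. Choose $X=P_S+uu^\top$, where $u$ is a top unit eigenvector of $W$. Then

$$\operatorname{tr}(W^2P_S)+\|W\|^2\le\operatorname{tr}W\qquad\text{for all }S\in\mathcal F.$$

Write $\Phi_*=\Phi(H,\mathcal M_*)$. The Cauchy–Schwarz inequality and (11) give

$$\Phi_*^2\le\operatorname{tr}(X_*^{-1})\operatorname{tr}(W_{\mathcal M_*}^2X_*)\le2\Phi_*\operatorname{tr}W.$$

Thus $\operatorname{tr}W\ge\Phi_*/2\ge16$, which also implies $\operatorname{tr}W\ge4\|W\|$. Apply Lemma 2(a) with $B=3\operatorname{tr}W$. ∎

**Proof of Theorem 2.** Part (ii) follows from Lemma 5 and Theorem 1(i), using at most $d$ workers.

For (i), suppose first that $\Psi<d/2$. Take any Hessian with condition number $\kappa$, and apply Lemma 2(a) with $W=I$ and $B=d+3$.

Now suppose that $\Psi\ge d/2$. Then $d+\Psi\le3\Psi$ and $m^2\ge d/2$, so $m\ge16$ by the choice of $d_0$. Take $U$ and $H$ from Lemma 3, and put

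$$W=UU^\top,\qquad B=C_1\Big(1+\frac{d-m}{\kappa}\Big)+3.$$

Then $\operatorname{tr}W=k\ge4$, $\|W\|=1$, and $k^2/B\ge c_1\Psi$ for an absolute constant $c_1>0$. Lemma 2(a) gives $n\ge c\Psi\sigma^2/\varepsilon$. For the logarithmic term there are two cases.

- If $B\le k/2$, Lemma 2(b) applies with $D=k/2$ and gives $n\ge c\Psi\log(R^2/\varepsilon)$.
- If $B>k/2$, then $c_1\Psi\le k^2/B<2k\le m$. So $m\ge c_1d/2$ and $\Psi\le d/c_1$. Apply Lemma 2(b) to the same Hessian with $W=I$, $B=d+3$ and $D=m-3$. This gives $n\ge cd\log(R^2/\varepsilon)$, which is at least a constant times $\Psi\log(R^2/\varepsilon)$.

Averaging the bounds for the two terms proves the claim. ∎

**Proof of Proposition 1.** Under zeroing, the reply is determined by the query and the pair $(P_Sz,b)$. Formula (7) with $k=1$ gives

$$\lambda:=\|P_Su\|^2\le\frac{d-m}{d-m+\kappa m}.$$

Compare the two admissible parameters $\theta=\pm2\sqrt\varepsilon\,u$. Given $P_Sz$, the label has the same variance $\sigma^2+4\varepsilon(1-\lambda)$ under both, and its means differ by $4\sqrt\varepsilon\,u^\top P_Sz$. Each query therefore contributes a Kullback–Leibler divergence of

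$$\frac{8\varepsilon\lambda}{\sigma^2+4\varepsilon(1-\lambda)}\le\frac{8\varepsilon}{\sigma^2+4\varepsilon}\cdot\frac{\lambda}{1-\lambda}\le\frac{8\varepsilon}{\sigma^2+4\varepsilon}\cdot\frac{d-m}{\kappa m}.$$

The two success events are disjoint, so the two transcript laws have total variation distance at least $1/2$. By Pinsker's inequality, their divergence is at least $1/2$. The chain rule finishes the proof. ∎

**Proof of Proposition 2.** It suffices to prove Lemma 2(a) with $\sigma^2=2$. We use the same prior and transcript, which again determines the replies.

Let $\varphi(t)=1/(1+e^{-t})$ and $\bar\varphi=\mathbb E[\varphi(z^\top\theta)\mid\Sigma_tz]$. Given $\Sigma_tz$, the label is Bernoulli with mean $\bar\varphi$, which is smooth in $\theta$. Gaussian integration by parts gives

$$\nabla_\theta\bar\varphi=\mathbb E[\varphi'(z^\top\theta)\mid\Sigma_tz]\,\Sigma_tz+\mathbb E[\varphi''(z^\top\theta)\mid\Sigma_tz]\,\Gamma_t\theta.$$

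We have $|\varphi''|\le\varphi'=\varphi(1-\varphi)$. By Jensen's inequality, both coefficients are at most $\bar\varphi(1-\bar\varphi)\le1/4$ in absolute value. Since $\|\theta\|\le1$,

$$J_t-J_{t-1}=\mathbb E\,\frac{\|W\nabla_\theta\bar\varphi\|^2}{\bar\varphi(1-\bar\varphi)}\le\frac12\big(\mathbb E\operatorname{tr}(W^2\Sigma_t)+\|W\|^2\big)\le\frac B2.$$

Inequalities (3) and (6) are unchanged, and the claim follows. ∎
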